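\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ord}{ord}

\title{Phase retrieval by fewer projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A vector in $\RR^M$ can be recovered up to sign from the norms of its projections onto $2M-1$ suitable subspaces. How many of these subspaces can be spared? We give a construction which converts any immersion of an odd dimensional real projective space into a saving of subspaces. Let $\alpha$ denote the binary digit sum. We prove that for every $k$, phase retrieval is possible with $2M-\alpha(M-1)-k$ projections for a set of dimensions $M$ of positive density. We also prove that the saving is unbounded even on the dimensions with $\alpha(M-1)=5$, so no function of the digit sum bounds it. We close with some open problems.
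\end{abstract}

\maketitle

\section{Introduction}

Detectors in optics and crystallography record intensities and lose phases. Sometimes what is recorded is the energy of a signal in a whole subspace. This leads to the following question. Let $\{W_n\}_{n=1}^N$ be subspaces of $\RR^M$ with orthogonal projections $P_n$. We say that they \emph{allow phase retrieval} if the numbers $\|P_nx\|$ determine every $x\in\RR^M$ up to sign. How small can $N$ be?

For lines the answer is $2M-1$ \cite{BCE}. Cahill, Casazza, Peterson and Woodland \cite{CCPW} proved that $2M-1$ subspaces of any prescribed dimensions between $1$ and $M-1$ suffice, and they asked for the minimum. Edidin \cite{E} showed that $2M-1$ generic subspaces suffice, and that this number is needed when $M-1$ is a power of two. In $\RR^4$ one can use six planes \cite{X} or six hyperplanes \cite{BA}. For arbitrary quadratic measurements, Wang and Xu \cite{WX} give the lower bound $2M-O(\log M)$, and the upper bound $2M-2$ for even $M$, which goes back to Hopf \cite{H}. Frick \cite{F} recently reached $2M-2$ with positive definite measurements for even $M\geq4$.

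Phase retrieval amounts to the nonsingularity of a symmetric bilinear map. If symmetry is dropped, Milgram's maps \cite{Mi} have $2M-\alpha(M-1)+O(1)$ components, where $\alpha(n)$ is the number of ones in the binary expansion of $n$. We will pass this count by an arbitrarily large amount, using maps which are symmetric and whose components are projections. For every $k$ we find whole residue classes of dimensions in which
\[
2M-\alpha(M-1)-k
\]
subspaces allow phase retrieval. Such classes occur inside every even residue class modulo a power of two. We also find infinitely many $M$ with $\alpha(M-1)=5$ for which $2M-k$ subspaces suffice. Both statements are contained in Theorem \ref{main}.

Our subspaces have dimension close to $M/2$. Some restriction on the dimensions is unavoidable, since one needs $2M-1$ lines and at least $2M-2$ hyperplanes \cite{BA}. Our results do not cover every $M$, and they do not determine the exact minimum.

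Section \ref{sec2} passes from bilinear forms to projections and supplies two elementary tools. Section \ref{sec3} contains the main construction, Theorem \ref{transfer}, which turns an arbitrary smooth immersion of $\RP^c$, $c$ odd, into subspaces allowing phase retrieval. In section \ref{sec4} we produce suitable immersions and deduce Theorem \ref{main}. Section \ref{sec5} lists open problems. Homotopy theory was used earlier by Lam \cite{L} to obtain nonsingular bilinear maps without a symmetry requirement.

\section{Phase retrieval with subspaces and nonsingular bilinear maps}\label{sec2}

A family of symmetric bilinear forms on a Euclidean space $V$ is \emph{nonsingular} if the forms have no common zero $(p,q)$ with $p\neq0$ and $q\neq0$. By compactness of the unit sphere, this is an open condition. Since
\[
\|Px\|^2-\|Py\|^2=\inner{P(x+y)}{x-y},
\]
subspaces allow phase retrieval exactly when the forms $\inner{P_np}{q}$ are nonsingular \cite{E,WX}. We call a form $F$ \emph{odd} under an involution $\kappa$ if $F(\kappa p,\kappa q)=-F(p,q)$.

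\begin{lemma}\label{proj}
Suppose $N$ symmetric forms on $V$ are nonsingular, and each is odd under one of the orthogonal involutions $\kappa_1,\dots,\kappa_r$. Then there are $N+r$ subspaces allowing phase retrieval, each having the dimension of the fixed space of some $\kappa_j$.
\end{lemma}

\begin{proof}
Let $A$ be the symmetric matrix of a form which is odd under $\kappa$, so $A\kappa=-\kappa A$. Put $P=(I+\kappa)/2$ and $K=A\kappa$. Then $K$ is skew and $KP-PK=A$. Hence $P_A=e^{\epsilon K}Pe^{-\epsilon K}$ is an orthogonal projection, and $(P_A-P)/\epsilon\to A$ as $\epsilon\to0$. For small $\epsilon$, the span of the $N$ projections $P_A$ and the $r$ projections $(I+\kappa_j)/2$ therefore contains a nonsingular family.
\end{proof}

The next lemma is the familiar device of computing a polynomial by a triangular linear system. It will let bilinear equations imitate continuous functions.

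\begin{lemma}\label{net}
Let $T$ be a compact space, and let $\mathcal F$ be a linear space of continuous real functions on $T$ which contains the constants and separates points. Let $\Psi:T\to\RR^{l\times k}$ be continuous. Then there is a system
\begin{equation}\label{network}
y_j=\sum_{i<j}\lambda_{ji}(u)\,y_i\qquad(k<j\leq n),\qquad\lambda_{ji}\in\mathcal F,
\end{equation}
whose solutions have last $l$ entries $\Psi'(u)(y_1,\dots,y_k)^T$, with $\Psi'$ uniformly as close to $\Psi$ as we wish. The first $k$ variables, the \emph{inputs}, occur only with constant coefficients. The last $l$ variables, the \emph{outputs}, are distinct from the inputs and occur on no right hand side.
\end{lemma}

\begin{proof}
By the Stone--Weierstrass theorem, approximate each entry of $\Psi$ by a sum of products of members of $\mathcal F$. Copy each input to a new variable. Form the required products one factor at a time, using a new variable at each step. Let the outputs be the required sums.
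\end{proof}

We also need a test which detects the degree of a rational function. Its count is the one familiar from \cite{Mi}. Fix $a\geq2$. For each $j\geq0$, choose $\lfloor a/2^j\rfloor$ disjoint compact segments of positive length on the open ray $\arg z=\pi/2^{j+1}$. Call $\lfloor(a-1)/2^j\rfloor$ of them \emph{basic}, and call the remaining one, if there is one, \emph{spare}. There are $2a-\alpha(a)$ segments in all. If $2^v$ divides $a$, at least $v+1$ of them are spare.

\begin{lemma}\label{rays}
Let $f,g$ be nonzero coprime real polynomials of degree at most $a$, not both constant. Then $\im(f(z)\overline{g(z)})$ cannot have a zero on every segment. If it has a zero on every basic segment, then $\max(\deg f,\deg g)=a$.
\end{lemma}

\begin{proof}
Suppose both degrees are at most $b$, and that there are $b_j=\lfloor b/2^j\rfloor$ distinct zeros on ray $j$ for each $j$. We show that $f$ and $g$ are constant. The cases $b=a$ and $b=a-1$ give the lemma.

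Assume inductively that $f(z)=f_j(z^{2^j})$ and $g(z)=g_j(z^{2^j})$. Then $f_j,g_j$ have degree at most $b_j$, and we are done if $b_j=0$. Otherwise $\im(f_j(iy)\overline{g_j(iy)})$ is an odd polynomial in $y$ of degree at most $2b_j-1$ with $b_j$ positive zeros. It vanishes identically, so $g_j/f_j$ is even. Being coprime, $f_j$ and $g_j$ are both even, and the induction continues.
\end{proof}

\section{Constructing subspaces which allow phase retrieval}\label{sec3}

Our signals will be polynomials in a variable $s$ with coefficients in $\CC^D$. Here $D=2d$, and $d\geq2$ is a power of two. Write $\RR^D=\RR^2\otimes\RR^d$. The matrices
\[
Z=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad X=\begin{bmatrix}0&1\\1&0\end{bmatrix}
\]
act on the first factor, and $\tau=\operatorname{diag}(1,-1,\dots,1,-1)$ acts on the second. Conjugation acts on the coefficients of a polynomial, and $\inner pq=p^*q$. For $\theta\in\{I,Z,X,\tau\}$, a form is \emph{$\theta$-odd} if it is odd under $p\mapsto\theta\bar p$.

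We will use three maps with $2D-1$ components. Give $D-1$ of the positions the label $\{I\}$, and give each of the labels
\[
\{Z\},\qquad\{X\},\qquad\{Z,\tau\},\qquad\{X,\tau\}
\]
to $d/2$ positions. A map is \emph{adapted} if each component is $\theta$-odd for every $\theta$ in its label. It is \emph{weakly adapted} if each component is $\theta$-odd for some $\theta$ in its label.

The first map is built from the Hopf map $S^3\to S^2$, which has a similar role in the study of levels of projective spaces \cite{PS}.

\begin{lemma}\label{hopf}
There is an adapted symmetric real bilinear map $h:\CC^D\times\CC^D\to\RR^{2D-1}$ with $h(v,iv)\neq0$ for all $v\neq0$.
\end{lemma}

\begin{proof}
Choose an orthonormal basis of $\RR^d$ consisting of pairs $b,\tau b$. For each of the $d$ matrices $Q=bb^T\pm\tau bb^T\tau$, take the forms
\[
\re p^T(X\otimes Q)q,\qquad\re p^T(Z\otimes Q)q,\qquad\im p^T(I\otimes Q)q.
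\]
They are $Z$-odd, $X$-odd and $I$-odd respectively. With the minus sign, the first two are also $\tau$-odd. Put zero in the remaining positions.

Suppose $h(v,iv)=0$, and let $(x,y)\in\CC^2$ be the component of $v$ along one of the basis vectors. Then $\im(xy)=\im(x^2-y^2)=\re(x^2+y^2)=0$. The last two equations give $x=\pm i\bar y$, and the first then gives $x=y=0$.
\end{proof}

Call a symmetric real bilinear map \emph{Hermitian} if it is unchanged when both arguments are multiplied by $i$. Such a map vanishes at $(p,ip)$. A Hermitian $\RR[s]$-bilinear map on $\CC^D[s]$ is an $\RR[s]$-linear function of the $D\times D$ matrix
\[
\Omega(p,q)=pq^*+qp^*.
\]
If $p,q\neq0$ and $\Omega(p,q)=0$, then $q$ is $ip$ times a real rational function. Thus
\begin{equation}\label{factor}
p=fu,\qquad q=igu,\qquad u\in\CC^D[s],\quad f,g\in\RR[s]\text{ coprime}.
\end{equation}
Our second map detects $\Omega$ in a way that survives perturbation. Let $\ord$ denote the order of vanishing at $s=0$.

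\begin{lemma}\label{local}
There are an adapted Hermitian $\RR[s]$-bilinear map $\Phi:\CC^D[s]\times\CC^D[s]\to\RR^{2D-1}[s]$ and a constant $C$ such that, for all $p,q$,
\[
\ord\Omega(p,q)\geq\ord\Phi(p,q)-C.
\]
\end{lemma}

\begin{proof}
Put $s=t^d$ and identify the standard basis of $\RR^d$ with $1,t,\dots,t^{d-1}$. Then $\CC^D[s]=\CC^2[t]$, and $\tau$ is the substitution $t\mapsto-t$. Let $\sigma_1=X$, $\sigma_2=Z$ and $\sigma_3=-iZX$. The first $3d$ components of $\Phi$ are the coordinates over $\RR[s]$ of the three polynomials $\re\inner{\sigma_kp}{q}\in\RR[t]$. They are $Z$-odd, $X$-odd and $I$-odd respectively. For $k=1,2$, the coordinates at odd powers of $t$ are also $\tau$-odd.

Next put $t_j=t^{2^j}$. For $0\leq j<\log_2d$, regard $p$ as a vector in $\CC^{2^{j+1}}[t_j]$, and write $p=p'+t_jp''$ with $p',p''\in\CC^{2^{j+1}}[t_{j+1}]$. Set
\[
\varphi_j(p,q)=\im\big(\inner{p'}{q''}+\inner{q'}{p''}\big)\in\RR[t_{j+1}].
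\]
The coordinates of the $\varphi_j$ over $\RR[s]$ give $d-1$ further $I$-odd forms. This defines $\Phi$, which we extend to Laurent series.

Let $p\neq0$ and $\nu=\ord\Phi(p,q)$. The identifications above change orders by less than one. Call $r$ \emph{small} if $\ord p+\ord r\geq\nu-O(1)$, where the constants depend only on $d$. For small $r$, both $\Phi(p,r)$ and $\Omega(p,r)$ have order at least $\nu-O(1)$.

The vectors $ip,\sigma_1p,\sigma_2p,\sigma_3p$ are orthogonal and of equal length for $\re\inner\cdot\cdot$. Hence
\[
q=iRp+\sum_{k=1}^3\frac{\re\inner{\sigma_kp}{q}}{\inner pp}\,\sigma_kp
\]
for some $R\in\RR((t))$, and $q-iRp$ is small. Suppose now that $q-iRp$ is small with $R\in\RR((t_j))$ and $2^j<d$. Write $R=R'+t_jR''$ with $R',R''\in\RR((t_{j+1}))$. Then
\[
\varphi_j(p,iRp)=R''\big(\inner{p'}{p'}-t_{j+1}\inner{p''}{p''}\big)
\]
has order at least $\nu-O(1)$. The two terms in parentheses, when nonzero, have orders of opposite parity in $t_{j+1}$. Their difference therefore has order $2\ord p+O(1)$. So $it_jR''p$ is small, and hence so is $q-iR'p$.

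By induction $q-iRp$ is small for some $R\in\RR((s))$. For this $R$ we have $\Omega(p,q)=\Omega(p,q-iRp)$, which proves the inequality.
\end{proof}

The third map has full rank along a subspace of prescribed dimension.

\begin{lemma}\label{infty}
Let $m\geq2$ be even. For a suitable $d\geq m$ there are an $m$-dimensional subspace $U\subset\RR^D$, invariant under $Z$ and $X$ and fixed pointwise by $\tau$, and a weakly adapted Hermitian map $B_\infty:\CC^D\times\CC^D\to\RR^{2D-1}$ such that
\[
\ker B_\infty(u,\cdot)=\RR iu\qquad\text{for all }0\neq u\in U.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an invertible family of matrices.} Let $U=\RR^2\otimes\RR^{m/2}$. Choose a Euclidean space $S$, whose dimension $\delta\geq m$ is a power of two, carrying the following symmetric operators. The operators $\gamma_1(x),\dots,\gamma_4(x)$ are linear in $x\in\RR^{m/2}$, satisfy $\gamma_i(x)^2=\|x\|^2I$, and $\gamma_i(x)$ anticommutes with $\gamma_j(y)$ for $i\neq j$. The operators $E_1,E_2$ are anticommuting involutions which commute with every $\gamma_i(x)$. A Clifford module tensored with $\RR^2$ will do. For $u=(u_1,u_2)\in U$ and $w=(w_1,w_2)\in\RR^2\otimes S$, put
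\[
L_uw=\begin{bmatrix}\gamma_1(u_1)w_2+E_1\gamma_2(u_2)w_1\\
\gamma_3(u_1+u_2)(w_1-w_2)+E_2\gamma_4(u_1-u_2)(w_1+w_2)\end{bmatrix}.
\]
As forms in $(u,w)$, the first $\delta$ rows are $Z$-odd and the last $\delta$ are $X$-odd.

We claim that $L_u$ is invertible for $u\neq0$. Let $L_uw=0$. If $u_1\neq0$, the first line reads $w_2=g_1w_1$ with $g_1$ skew. If $u_1+u_2\neq0$, the second reads $w_1-w_2=g_2(w_1+w_2)$ with $g_2$ skew. When both hold, $g_1$ and $g_2$ anticommute, so $g_2g_1$ is skew too. Then $w_1=(g_1+g_2+g_2g_1)w_1$ forces $w=0$. If $u_1=0$, then $w_1=0$ and $-w_2=g_2w_2$. If $u_1+u_2=0$, then $w_2=-w_1=g_1w_1$. In both cases $w=0$.

\emph{Step 2: symmetric forms.} Split each eigenspace of $\tau$ in $\RR^d$ into orthogonal copies of $S$. This splits $\RR^D$ into \emph{even} and \emph{odd} blocks $\RR^2\otimes S$. An inclusion $\RR^{m/2}\subset S$ places $U$ in one even block $U_1$. We construct $D$ symmetric forms on $\RR^D$ with no common zero $(u,w)$, where $0\neq u\in U$ and $w\neq0$.

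A bilinear form on the product of $U$ with a block other than $U_1$ gives a symmetric form on $\RR^D$, by extending it by zero and adding its transpose. This does not change its values at $(u,w)$. The result is $\tau$-odd if the block is odd. Begin with the $2\delta$ rows of $L$ on every block other than $U_1$. Rows on even blocks go into the positions labelled $\{Z\}$ and $\{X\}$, and rows on odd blocks go into those labelled $\{Z,\tau\}$ and $\{X,\tau\}$. This leaves $\delta$ positions $\{Z\}$ and $\delta$ positions $\{X\}$ empty.

Identify $U_1$ with the complex polynomials of degree less than $\delta$, using $\RR^2=\CC$. The real and imaginary parts of the coefficients of a product are symmetric forms $J_1,\dots,J_k$, which are $X$-odd and $Z$-odd respectively. We extend them by zero to $\RR^D$. For $u\neq0$ the map $J_u=(J_i(u,\cdot))_i$ is injective on $U_1$. Define $\Psi(u)$ by $\Psi(u)J_u=L_u$ on $U_1$, and by zero on the orthogonal complement of the range of $J_u$. This is a continuous matrix function on the projective space $\mathbb P(U)$.

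Let $\mathcal F$ consist of the functions $\beta(u,L_u^{-1}e_1)$ with $\beta$ bilinear. It contains $1$. It separates points, since $u\otimes L_u^{-1}e_1$ determines the line through $u$. Apply Lemma \ref{net}, with $\Psi'$ so close to $\Psi$ that $\Psi'(u)J_u$ is always invertible on $U_1$. The resulting system does not depend on $d$.

Take $d$ large enough to give each variable $y_j$ its own odd block, and let $y_j$ denote one row of $L$ on that block. For an input choose a row which is $Z$-odd or $X$-odd according as $J_j$ is. For the $2\delta$ outputs choose $\delta$ rows of each kind. For every other variable choose the first row. Now make three changes.
\begin{enumerate}[(i)]
\item For $j\leq k$, replace the row $y_j$ by $y_j-J_j$.
\item For $j>k$, replace the row $y_j$ by $y_j-\sum_{i<j}\beta_{ji}$. If $y_i$ is an input, $\beta_{ji}$ is the constant multiple $\lambda_{ji}y_i$. Otherwise $\beta_{ji}$ is a form representing $\lambda_{ji}\in\mathcal F$, applied to the block of $y_i$, and is zero if $\lambda_{ji}=0$. The new row is $\tau$-odd.
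\item Put the outputs into the $2\delta$ empty positions.
\end{enumerate}
Each form is still $\theta$-odd for some $\theta$ in its label.

Suppose all $D$ forms vanish at $(u,w)$ with $u\neq0$, and let $w_0$ be the component of $w$ in $U_1$. If $y_i$ is neither an input nor an output, the unchanged rows show that the component of $w$ in its block is $y_iL_u^{-1}e_1$. So the $y_j$ satisfy \eqref{network}, with inputs $J_uw_0$ and outputs zero. Hence $w_0=0$ and all $y_j=0$. Step 1 now gives $w=0$.

\emph{Step 3: skew forms.} For large $d$, the Hurwitz--Radon theorem gives a linear family of $D\times D$ matrices $\Gamma(u)$, $u\in U$, with $\Gamma(u)^T\Gamma(u)=\|u\|^2I$. After multiplying on the left by an orthogonal matrix, we may assume $\Gamma(u)e_1=u$. The last $D-1$ coordinates of $\Gamma(u)^Tw$ vanish exactly when $w\in\RR u$. They are thus alternating on $U\times U$, and they extend to skew forms on $\RR^D$.

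Finally, let $B_\infty$ consist of the forms $\re\inner p{Aq}$ for the symmetric matrices $A$ of Step 2, and the $I$-odd forms $\im\inner p{Aq}$ for the skew matrices $A$ of Step 3. Then $B_\infty(u,w)=0$ means that $\re w=0$ and $\im w\in\RR u$.
\end{proof}

We can now assemble these maps.

\begin{theorem}\label{transfer}
Let $c$ be odd, and suppose $\RP^c$ immerses in $\RR^{2c-\sigma}$, where $\sigma\geq0$. There is an $L$ such that for every $M=2^Lb+c+1$ with $b\geq1$, phase retrieval in $\RR^M$ is possible using
\[
2M-\alpha(b)-\sigma+4
\]
subspaces, each of dimension $M/2$ or $(M+c+1)/2$.
\end{theorem}

\begin{proof}
Put $m=c+1$, and take $d,U,B_\infty,\Phi,h$ from the three lemmas. Extend $B_\infty$ bilinearly over $\RR[s]$. Choose a positive integer $e$ larger than $C$ and larger than the degrees of the coefficients of $\Phi$. Set
\[
B=\Phi+s^eB_\infty.
\]
If $B(p,q)=0$, then $\ord\Phi(p,q)\geq e+\ord\Omega(p,q)$, and Lemma \ref{local} forces $\Omega(p,q)=0$. So every zero of $B$ with $p,q\neq0$ has the form \eqref{factor}. Also $B(p,q)$ has degree at most $e+\deg p+\deg q$, and its coefficient in that degree is $B_\infty$ applied to the leading coefficients.

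\emph{Using the immersion.} The spaces $B_\infty(u,U)\subset\RR^{2D-1}$ form a vector bundle over $\mathbb P(U)=\RP^c$. It is the sum of $m$ copies of the tautological line bundle, so it is isomorphic to $T\RP^c\oplus\RR$. Its orthogonal complement is therefore stably isomorphic to the normal bundle of the immersion, which has rank $c-\sigma$. Stably isomorphic bundles of equal rank greater than $c$ are isomorphic. Hence the complement has
\[
k=2D-1-m-(c-\sigma)>0
\]
pointwise independent sections. Make them the columns of $\Psi$, and apply Lemma \ref{net} with $\mathcal F$ the space of functions $u^TQu/\|u\|^2$, $Q$ real symmetric. We obtain a system \eqref{network}, given by matrices $Q_{ji}$, such that
\begin{equation}\label{frame}
\text{the columns of $\Psi'(u)$ are independent modulo }B_\infty(u,U).
\end{equation}
We take $Q_{ji}$ to be a scalar matrix for $i\leq k$. Everything chosen so far is independent of $b$.

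\emph{The equations.} Let $a=2^vb$, with $v$ fixed below, and write $p_j$ for the coefficient of $s^j$ in $p$. Our signal space is
\[
V=\{p\in\CC^D[s]:\ \deg p\leq a,\ p_a\in U\},
\]
with the standard real inner product on coefficients. It has dimension $M=2Da+m$, so we take $2^L=2^{v+1}D$.

For each segment $\ell$ of Lemma \ref{rays} and each real symmetric $Q$, define the Hermitian form
\[
G_\ell^Q(p,q)=\int_\ell\re\big(\inner{p(z)}{Qq(z)}-\inner{p(\bar z)}{Qq(\bar z)}\big)\,|dz|,
\]
and let $G_\ell=G_\ell^I$. At a pair \eqref{factor},
\[
G_\ell(p,q)=\int_\ell\big(\|u(z)\|^2+\|u(\bar z)\|^2\big)\im\big(f(z)\overline{g(z)}\big)\,|dz|.
\]
So $G_\ell(p,q)=0$ implies that $\im(f\bar g)$ has a zero on $\ell$. If moreover $u$ is a constant vector in $U$, then $G_\ell^Q=(u^TQu/\|u\|^2)G_\ell$ at this pair. Define also
\begin{gather*}
y_1(p,q)=\im\int_0^1p(s)^Tq(s)\,ds,\qquad
\Sigma(p,q)=\int_0^1h(p(s),q(s))\,ds,\\
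H(p,q)=\sum_{j=0}^{a-1}h(p_j,q_j)\,s^{j+a+e+1}.
\end{gather*}

Fix $v\geq n+(2D-1)(e+1)$. From the forms $G_\ell$ with $\ell$ spare, select without repetition the forms $y_2,\dots,y_n$ and the components of vectors $T,Y_0,\dots,Y_{e-1}$ of length $2D-1$. Let $Y_\infty$ be the vector of outputs among the $y_j$, and put
\[
Y=Y_0+Y_1s+\dots+Y_{e-1}s^{e-1}+Y_\infty s^{2a+e}.
\]
Write $y_i^Q=G_\ell^Q$ when $y_i=G_\ell$, and $y_1^{\lambda I}=\lambda y_1$. Consider the following symmetric bilinear equations on $V\times V$:
\begin{align}
B&=\epsilon Y+\epsilon^2H&&\text{(coefficient by coefficient)},\label{e1}\\
G_\ell&=0&&\text{($\ell$ basic, or spare and not selected)},\label{e2}\\
T&=\Sigma,\label{e3}\\
y_j&=\textstyle\sum_{i<j}y_i^{Q_{ji}}&&(k<j\leq n).\label{e4}
\end{align}
Line \eqref{e1} contains $(2D-1)(2a+e+1)$ equations. The other lines contain one equation for each of the $2a-\alpha(a)+1$ forms $G_\ell$ and $y_1$, except for the $k$ inputs and the $(2D-1)e$ components of $Y_0,\dots,Y_{e-1}$. The total is
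\[
(2D-1)(2a+1)+2a-\alpha(a)+1-k=2M-\alpha(b)-\sigma.
\]

The four maps $p\mapsto\theta\bar p$ are orthogonal involutions of $V$. Their fixed spaces have dimension $Da+m/2$ or $Da+m$. The forms $G_\ell$ are odd under all four, and $G_\ell^Q$ and $y_1$ are $I$-odd. Since $\Phi$ and $h$ are adapted and $B_\infty$ is weakly adapted, each equation is odd under one of the four. By Lemma \ref{proj}, it remains to prove that the system is nonsingular for small $\epsilon>0$.

Suppose not. Then along a sequence $\epsilon\to0$ there are solutions $(p^\epsilon,q^\epsilon)$ in unit vectors which converge to some $(p,q)$. The limit satisfies $B=0$ and \eqref{e2}--\eqref{e4}. In particular it has the form \eqref{factor}. There are two cases.

\medskip
\noindent Case 1: $f$ and $g$ are constant. Changing the sign of $q^\epsilon$ if necessary, we have $q=ip$. Since $U\cap iU=0$, we get $\deg p<a$. Since $T$ is Hermitian, \eqref{e3} gives $\Sigma(p,ip)=0$. By Lemma \ref{hopf}, $p$ is therefore not a real polynomial times a constant vector.

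Consider the linear map
\[
w\longmapsto\big(B(p,w),\,(G_\ell(p,w))_{\ell\text{ basic}}\big)
\]
on the polynomials in $\CC^D[s]$ of degree at most $a$. Its kernel is $\RR ip$. Indeed, for any other $w$ in the kernel, factor $(p,w)$ as in \eqref{factor}. By Lemma \ref{rays} one of the scalar factors has degree $a$. The vector factor is then constant, which we have just excluded.

Let $w^\epsilon$ be the component of $q^\epsilon$ orthogonal to $\RR ip^\epsilon$. Hermitian forms take the same value at $(p^\epsilon,q^\epsilon)$ and at $(p^\epsilon,w^\epsilon)$, and $Y$ is Hermitian. By the description of the kernel and continuity, \eqref{e1} and \eqref{e2} give
\[
\|w^\epsilon\|=O(\epsilon\|w^\epsilon\|+\epsilon^2).
\]
So $w^\epsilon/\epsilon^2$ is bounded, and we may assume that it converges to some $w$. Dividing \eqref{e1} by $\epsilon^2$ gives $B(p,w)=H(p,ip)$. The left side has degree at most $\deg p+a+e$. By Lemma \ref{hopf} the right side has degree exactly $\deg p+a+e+1$. This is a contradiction.

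\medskip
\noindent Case 2: $f$ and $g$ are not both constant. By Lemma \ref{rays} one of them has degree $a$, so $u$ is constant. Exchanging the two arguments if necessary, assume $\deg f=a$. Then $u\in U$, and $\deg g<a$ because $iu\notin U$. Let
\[
\mathcal W=\{W\in\CC^D[s]:\ \deg W\leq2a,\ W_{2a}\in U\}.
\]
We claim that $Y(p,q)\in B(u,\mathcal W)$.

The differential of $B$ on $V\times V$ at $(p,q)$ is
\[
dB(p',q')=B(u,\,fq'-igp').
\]
The map $(p',q')\mapsto fq'-igp'$ sends $V\times V$ onto $\mathcal W$. Indeed, by coprimality it maps the pairs of degree less than $a$ bijectively to the polynomials of degree less than $2a$, and the coefficient of $s^{2a}$ is $f_aq'_a$. The kernel of $B(u,\cdot)$ on $\mathcal W$ consists of the multiples of $iu$ by real polynomials of degree less than $2a$. So $dB$ has range $B(u,\mathcal W)$, rank $4Da+m-2a$, and a kernel of dimension $m+2a$.

Varying $u\in U$, $f$ and $g$, with $\deg g<a$, gives a manifold of zeros of $B$ through $(p,q)$. Its dimension is $(m-1)+(a+1)+a=m+2a$, so its tangent space is $\ker dB$. We may thus write $(p^\epsilon,q^\epsilon)$ as a point of this manifold plus a vector $\zeta^\epsilon\to0$ in a fixed complement of $\ker dB$. Then
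\[
B(p^\epsilon,q^\epsilon)=dB(\zeta^\epsilon)+o(\|\zeta^\epsilon\|).
\]
By \eqref{e1}, $\zeta^\epsilon/\epsilon$ is bounded. Dividing \eqref{e1} by $\epsilon$ and passing to a subsequence proves the claim.

Write $Y(p,q)=B(u,W)$ with $W\in\mathcal W$. At $(p,q)$ the equations \eqref{e4} become \eqref{network}. Comparing coefficients of $s^{2a+e}$ gives
\[
\Psi'(u)(y_1,\dots,y_k)^T=B_\infty(u,W_{2a}).
\]
By \eqref{frame} the inputs vanish. Hence all $y_j$ vanish, and $B(u,W)$ has degree less than $e$. If $W\notin\RR[s]iu$, we could subtract a member of $\RR[s]iu$ from $W$ to make its leading coefficient lie outside $\RR iu$. By Lemma \ref{infty}, $B(u,W)$ would then have degree at least $e$. Therefore $W\in\RR[s]iu$ and $Y(p,q)=0$.

Finally, $y_1=\|u\|^2\int_0^1fg$ vanishes, so
\[
T=\Sigma=\Big(\int_0^1fg\Big)h(u,iu)=0.
\]
We have shown that every $G_\ell$ vanishes at $(p,q)$. This contradicts Lemma \ref{rays}.
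\end{proof}

\section{Dimensions in which fewer subspaces allow phase retrieval}\label{sec4}

To use Theorem \ref{transfer} we need immersions for which $\sigma$ is much larger than $\alpha(c)$. We know of no published source for these, so we derive them from the Segal conjecture. The method, which combines inverse limits of Thom spectra with periodicity, is familiar from the theory of root invariants \cite{MR}. For equivariant stable homotopy theory we refer to \cite{LMS}.

Let $G=\ZZ/2\times\ZZ/2$. Let $\xi,\eta$ and $\lambda=\xi\otimes\eta$ be its nontrivial real characters, and put $\rho=\xi+\eta$. We use the same letters for the associated bundles over $BG=\RP^\infty\times\RP^\infty$. For a representation $W$, let $S(W)$ be its unit sphere, $S^W$ its one point compactification, and $a_W:S^0\to S^W$ the inclusion. For $m\geq1$ and $N\geq0$ put
\[
A(m,N)=\pi_0^G\big(\Sigma^2EG_+\wedge S^{N\lambda-m\rho}\big)=\pi_{-2}\big(BG^{N\lambda-m\rho}\big).
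\]
The manifold $Y_m=\RP^{m-1}\times\RP^{m-1}$ satisfies $TY_m\oplus\RR^2=m\rho$. So the Poincar\'e dual of the stable cohomotopy Euler class of $N\lambda$ over $Y_m$ defines an element $\gamma(m,N)\in A(m,N)$. We have
\[
a_\lambda\gamma(m,N)=\gamma(m,N+1),\qquad a_\rho\gamma(m+1,N)=\gamma(m,N).
\]
We use two known facts.
\begin{enumerate}[(A)]
\item If $N>m\geq2$, then $\RP^{m-1}$ immerses in $\RR^{N-1}$ if and only if $\gamma(m,N)=0$. Indeed, the immersion exists exactly when $N\lambda$ has a nowhere zero section over $Y_m$ \cite{AGJ}. Since $\dim Y_m\leq2N-3$, this happens exactly when the stable Euler class vanishes \cite{CJ,KW}. Passing from $Y_m$ to $BG$ loses nothing, because the class lies in stem $2m-2-N<m-1$ and the added cells have dimension at least $m$.
\item If $K$ is $\ZZ/2$ or $G$, and $W\neq0$ is a real representation of $K$, then $\varprojlim_m\pi_*^K(S^{-mW})\otimes\ZZ_2=0$, where $\ZZ_2$ denotes the $2$-adic integers. This is a form of the Segal conjecture \cite{Lin,AGM,Ca}, which says that $2$-complete $K$-equivariant stable cohomotopy vanishes on nonequivariantly contractible complexes such as $S^{\infty W}$.
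\end{enumerate}

\begin{lemma}\label{segal}
For each $m$ there is an $m'\geq m$ such that the image of $A(m',0)$ in $A(m,0)$ is generated by $\gamma(m,0)$. Moreover, a stable $G$-map $S^0\to S^0$ acts on $\gamma(m,0)$ as multiplication by its degree on $G$-fixed points.
\end{lemma}

\begin{proof}
For a tower of $G$-spectra indexed by $m$, write $L_*=\varprojlim_m\pi_*^G\otimes\ZZ_2$. All homotopy groups below are finitely generated, so $L_*$ turns cofibre sequences into exact sequences. Since $EG=S(\infty\xi)\times S(\infty\eta)$, the spectrum $X_m=\Sigma^2EG_+\wedge S^{-m\rho}$ is the total cofibre of the square
\[
\begin{matrix}
S^{-m\rho}&\longrightarrow&S^{\infty\xi-m\eta}\\
\downarrow&&\downarrow\\
S^{\infty\eta-m\xi}&\longrightarrow&S^{\infty\rho}.
\end{matrix}
\]
The cofibre of $S^{-m\xi}\to S^0$ is the dual of $S(m\xi)_+$, and likewise for $\eta$. Hence the image of $1\in\pi_0^G(S^{\infty\rho})$ in $\pi_0^G(X_m)$ is the fundamental class $\gamma(m,0)$.

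By (B), $L_*(S^{-m\rho})=0$. Put $E=S(\infty\lambda)_+\wedge S^{\infty\rho}$. There is a cofibre sequence
\[
E\longrightarrow S^{\infty\xi-m\eta}\longrightarrow S^{\infty(\xi+\lambda)-m\eta}.
\]
Here we use that $a_\eta$ is an equivalence after smashing with $S(\infty\lambda)_+\wedge S^{\infty\xi}$, because $G$ acts freely on $S(\infty\lambda)\times S(\eta)$. The space $S^{\infty(\xi+\lambda)}$ has fixed set $S^0$ for subgroups containing $\ker\eta$, and a contractible fixed set for all other subgroups. So the $G$-homotopy groups of the last term are the $G/\ker\eta$-homotopy groups of $S^{-m\eta}$, and their limit vanishes by (B). Thus
\[
L_*(S^{\infty\xi-m\eta})=\pi_*^G(E)\otimes\ZZ_2.
\]
The same holds with $\xi$ and $\eta$ exchanged.

Since $E$ is a suspension spectrum, these groups vanish in negative degrees. It follows that $L_0(X_m)$ is a quotient of the $2$-completed cokernel of $\pi_0^G(E)\to\pi_0^G(S^{\infty\rho})$. That cokernel is $\pi_0^G(S^{\infty(\rho+\lambda)})=\ZZ$, given by the degree on $G$-fixed points. Hence $L_0(X_m)$ is generated over $\ZZ_2$ by the sequence $(\gamma(m,0))_m$, and the second assertion holds for this sequence.

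For odd $m$ the bundle $m\rho$ is not orientable, so $A(m,0)$ is a finite $2$-group. Thus $L_0(X_m)=\varprojlim A(m,0)$, and the images in any fixed $A(m,0)$ stabilize at the image of this limit. Both assertions follow.
\end{proof}

\begin{lemma}\label{imm}
Suppose $n\geq1$ and $\RP^n$ immerses in $\RR^{2n-\sigma}$. Then for every sufficiently large power of two $\Delta$, the space $\RP^{n'}$ with $n'=n+1+\Delta$ immerses in $\RR^{2n'-\sigma-3}$.
\end{lemma}

\begin{proof}
Put $m=n+2$ and $N=2n-\sigma$. By (A), $\gamma(m-1,N+1)=0$.

Conjugation by $i$ and $j$ makes the quaternions the representation $1+\rho+\lambda$ of $G$. The Hopf map $S^7\to S^4$ is equivariant for this action. It gives a stable $G$-map $\nu:S^{\rho+\lambda}\to S^0$ whose fixed point map is the real Hopf map, of degree $\pm2$. Apply Lemma \ref{segal} to $\nu a_\rho a_\lambda$ and multiply by $a_\lambda^N$. We obtain
\begin{equation}\label{two}
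\pm2\gamma(m,N)=\nu a_\rho a_\lambda\gamma(m,N)=\nu\,\gamma(m-1,N+1)=0.
\end{equation}

Take $m'$ from Lemma \ref{segal}. For large $\Delta$, the bundles $\Delta\xi,\Delta\eta,\Delta\lambda$ are trivial on the $2m'$-skeleton of $BG$. Trivializations give isomorphisms
\[
A(j+\Delta,l+2\Delta)\cong A(j,l)\qquad(1\leq j\leq m',\ l\geq0),
\]
compatible with $a_\rho$, $a_\lambda$ and the mod $2$ Hurewicz maps to $H_*(BG;\ZZ/2)$. The class $\gamma(m+\Delta,2\Delta)$ is the image of $\gamma(m'+\Delta,2\Delta)$. So it corresponds to $t\gamma(m,0)$ for some integer $t$.

Let $x=w_1(\xi)$ and $y=w_1(\eta)$. The class $x^{m-1}y^{m-1}$ takes the value $1$ on the Hurewicz image of $\gamma(m,0)$. On that of $\gamma(m+\Delta,2\Delta)$ it takes the value
\[
\big\langle(x+y)^{2\Delta}x^{m-1}y^{m-1},[Y_{m+\Delta}]\big\rangle=\binom{2\Delta}{\Delta}\equiv0\pmod2.
\]
Hence $t$ is even. Now $\gamma(m+\Delta,N+2\Delta)$ corresponds to $t\gamma(m,N)$, which vanishes by \eqref{two}. By (A), $\RP^{n'}$ immerses in dimension $N+2\Delta-1=2n'-\sigma-3$.
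\end{proof}

Together with the construction of section \ref{sec3}, this gives our main result.

\begin{theorem}\label{main}
Let $k$ be any positive integer.
\begin{enumerate}[(a)]
\item Every residue class of even integers modulo a power of two contains a residue class modulo a larger power of two such that, for all positive $M$ in it, phase retrieval in $\RR^M$ is possible using $2M-\alpha(M-1)-k$ subspaces.
\item There are infinitely many $M$ with $\alpha(M-1)=5$ for which phase retrieval in $\RR^M$ is possible using $2M-k$ subspaces.
\end{enumerate}
\end{theorem}

\begin{proof}
Write the given class as $r+1$ modulo $2^j$, where $r$ is odd and $0<r<2^j$. Choose $\sigma\geq\max(j,\,k+\alpha(r)+r+6)$. Milgram \cite{Mi} proved that $\RP^n$ immerses in $\RR^{2n-\alpha(n)}$ when $n\equiv7\pmod 8$. Start with $n=2^\sigma-1$, so that $\alpha(n)=\sigma$. Apply Lemma \ref{imm} $r+1$ times, with powers of two $2^\sigma<\Delta_1<\dots<\Delta_{r+1}$. We find that $\RP^c$ immerses in $\RR^{2c-\sigma}$, where
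\[
c=r+2^\sigma+\Delta_1+\dots+\Delta_{r+1},\qquad\alpha(c)=\alpha(r)+r+2.
\]
The number $c$ is odd. Take $L$ from Theorem \ref{transfer}, enlarged so that $2^L>c+1$. For $M=2^Lb+c+1$ with $b\geq1$, we have $\alpha(M-1)=\alpha(b)+\alpha(c)$. The number of subspaces is thus
\[
2M-\alpha(M-1)+\alpha(c)-\sigma+4\leq2M-\alpha(M-1)-k.
\]
Letting $b$ run over the positive odd integers gives (a). For (b), take $j=r=1$, so that $\alpha(c)=4$, and let $b$ run over the powers of two.
\end{proof}

\section{Open problems and future work}\label{sec5}

Our dimensions have long runs of zeros in the binary expansion of $M-1$, and the proofs give no useful bound on the length of these runs.

\begin{problem}
For fixed $k$, do $2M-\alpha(M-1)-k$ subspaces allow phase retrieval for a set of dimensions of density one?
\end{problem}

If $N$ subspaces allow phase retrieval in $\RR^M$, then the normalized measurements embed $\RP^{M-1}$ in $\RR^{N-1}$; compare \cite{WX}. Theorem \ref{transfer} is a partial converse, but it changes the dimension.

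\begin{problem}
Does the minimal number of subspaces differ from the embedding dimension of $\RP^{M-1}$ by a bounded amount?
\end{problem}

Lemma \ref{proj}, applied to our four involutions, produces subspaces of about half the ambient dimension. Lines and hyperplanes cannot give an unbounded saving, which leaves the following question.

\begin{problem}
Does Theorem \ref{main} hold for subspaces of arbitrary prescribed dimensions between $2$ and $M-2$?
\end{problem}

\end{document}
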